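# A Converse to the Agreement Theorem for Continuous, Atomless, Finite-Dimensional Plausibility Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the continuous, atomless conditional plausibility measures with values in $\mathbb R^n$ that satisfy Aumann's agreement theorem. They are exactly those for which there is a countably additive prior such that each plausibility value is determined by a set of bets acceptable to a Bayesian with that prior. No probability, addition, multiplication or total order is assumed. Agreement in finite models without negative introspection holds exactly when each value is determined by $n$ fair bets. For additive measures with values in an ordered vector space, the Monderer–Samet–Neeman theorem holds exactly when the measure is a list of at most $n$ Bayesian posteriors.

## 1 Introduction

Aumann [2] showed that Bayesian agents with a common prior cannot have common knowledge of different posteriors. Much later work asks how much of this result depends on probability. Three lines of research are relevant here.

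1. Cave [5] and Bacharach [3] replace posteriors with abstract decisions. Agreement then follows from *union consistency*: a decision taken on two disjoint events is also taken on their union. Rubinstein and Wolinsky [17] and Samet [19] study the logic of such conditions.

2. Agreement theorems have been proved for particular models of belief. These include certain sets of priors [24], conditional probability spaces [23] and ranking functions [20].

3. Monderer and Samet [12] and Neeman [14] show that posteriors that are common $p$-belief differ by at most $1-p$. We call this the MSN-Theorem. Pacuit and Yang [15] ask what a model of belief must satisfy for it to hold. They give sufficient conditions using conditional plausibility measures [9], whose values are only partially ordered.

This work suggests that agreement is much more general than probability. We show that, for a large class of models, it is equivalent to a Bayesian representation. Call a conditional plausibility measure *regular of dimension $n$* if it is continuous and atomless and its values can be written as $n$ real numbers (Definition 2.2). For such measures we prove three results.

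- **Aumann's theorem** holds if and only if there is a countably additive prior $\lambda$ and, for each value $t$, a set of bets such that $Pl(E\mid A)=t$ exactly when these bets on $E$ have nonnegative $\lambda$-expectation given $A$ (Theorem 4.4). The prior is part of the conclusion.
- **Samet's extension** [18] to agents without negative introspection holds, for finite information structures, if and only if these inequalities can be replaced by $n$ equations (Theorem 4.6).
- If the values lie in an ordered vector space and add as vectors, the **MSN-Theorem** holds if and only if every extreme coordinate of $Pl$ is a Bayesian posterior (Theorem 5.3). At most $n$ priors occur. In this setting Pacuit and Yang's axiom A4 is necessary and sufficient, and their multiplication can be derived.

The characterization in [19] is by a consistency condition. Schipper [20] reports that Pacuit and Yang have since also given a necessary and sufficient condition for Aumann's theorem for plausibility measures; we know that work only through his account. Consistency is our starting point, and our question is which functions satisfy it. Converses to no-trade theorems, such as [13], are of a different kind, since they start with agents who already have probabilities.

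The closest representation theorems are those of Bolker [4], Villegas [22] and Mackenzie [11]. They obtain measures on atomless algebras from a complete order with averaging or additivity axioms. Steinwart et al. [21] describe level sets of real-valued statistics by linear equations; see [8] for vector-valued statistics. There a convex set of probabilities is given in advance. We have neither a complete order nor a convex domain, and we construct the convex structure by a Borsuk–Ulam argument.

The paper is organized as follows. Section 2 gives the definitions. Section 3 contains the main step, an extension theorem. Sections 4 and 5 prove the three converses, and Section 6 gives applications. The appendices prove a topological lemma and show that finite dimension, atomlessness and continuity are each needed.

## 2 Background: Plausibility Measures and Agreement

Fix a $\sigma$-algebra $\mathcal F$ of events on a set $W$, and a $\sigma$-ideal of **null** events that does not contain $W$. Let $\mathcal F'$ be the set of non-null events. "Almost everywhere" (a.e.) refers to this ideal; no measure is given. A sequence of events **converges** if their indicators converge a.e.

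**Definition 2.1 (Conditional Plausibility Measure [9, 15]).** Let $D$ be a partially ordered set with least element $\bot$ and greatest element $\top$. A **conditional plausibility measure** is a map $Pl:\mathcal F\times\mathcal F'\to D$ such that:

- **(CP1)** $Pl(A\mid A)=\top$.
- **(CP2)** $Pl(\emptyset\mid A)=\bot$.
- **(CP3)** If $X\subseteq Y$, then $Pl(X\mid A)\le Pl(Y\mid A)$.
- **(CP4)** $Pl(X\mid A)=Pl(X\cap A\mid A)$.

**Definition 2.2 (Regularity).** $Pl$ is **regular of dimension $n$** if $D\subseteq\mathbb R^n$ and:

- **(R1)** $Pl(E\mid W)=\bot$ if and only if $E$ is null.
- **(R2)** There is a measurable $\xi:W\to[0,1]$ such that every event $\{\xi=s\}$ is null.
- **(R3)** If $E_k\to E$ and $A_k\to A$, with $A_k,A\in\mathcal F'$, then $Pl(E_k\mid A_k)\to Pl(E\mid A)$.

**Remark 2.3.** R1 identifies the null events. R2 is atomlessness; it holds on any standard Borel space whose singletons are null. R3 is continuity, and it implies that $Pl$ ignores null changes to its arguments. The order on $D$ need not be related to the coordinates. Relabeling the values by a homeomorphism of $\mathbb R^n$ onto a ball if necessary, we assume that $D$ is bounded.

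**Definition 2.4 (Aumann Property).** A **model** gives each of finitely many agents $i$ a partition $\Pi_i$ of $W$ into non-null events. A set $Z$ is **self-evident** if $\Pi_i(w)\subseteq Z$ for all $i$ and all $w\in Z$. Let $C(X)$ be the union of the self-evident subsets of $X$. For an event $E$ and values $r=(r_i)$, put
$$[E,r]=\{w: Pl(E\mid\Pi_i(w))=r_i\text{ for all }i\}.$$
$Pl$ has the **Aumann property** if, in every model, $C([E,r])\ne\emptyset$ implies that all the $r_i$ are equal.

From now on $Pl$ is regular of dimension $n$. For disjoint events $X,Y$ with non-null union, write $V(X,Y)=Pl(X\mid X\cup Y)$. Thus $Pl(E\mid A)=V(E\cap A,A\setminus E)$. We also put
$$\varphi(A)=|Pl(A\mid W)-\bot|.$$
This function is continuous and vanishes exactly on the null events.

**Lemma 2.5.**

1. If each state lies in only finitely many members of an indexed family of events, then only countably many members are non-null. In particular, the partitions in a model are countable.
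2. The Aumann property, even for finite partitions only, implies:

   **(U)** If $X,Y,X',Y'$ are disjoint and $V(X,Y)=V(X',Y')=t$, then $V(X\cup X',Y\cup Y')=t$.

*Proof.* 1. Along any sequence of distinct indices the events converge to $\emptyset$. So, for each $k$, only finitely many have $\varphi\ge1/k$.

2. Let $A=X\cup Y$, $A'=X'\cup Y'$ and $R=W\setminus(A\cup A')$. Use the partitions $\{A,A',R\}$ and $\{A\cup A',R\}$, absorbing $R$ into $A$ if it is null. The posteriors of $X\cup X'$ are common knowledge on $A\cup A'$. ∎

## 3 From Events to Weights

Condition (U) concerns only disjoint conditions. In this section we show that it controls all positive combinations of overlapping ones.

A **weight** is a bounded measurable function $f:W\to[0,\infty)$, taken modulo null events. Let $\mathcal P$ be the set of pairs $(f,g)$ of weights other than $(0,0)$. **Bounded convergence** means a.e. convergence of a uniformly bounded sequence. For a set $I$ of indices, write $f_I=\sum_{i\in I}f_i$ and $A_I=\bigcup_{i\in I}A_i$.

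**Theorem 3.1 (Extension Theorem).** Suppose that $Pl$ is regular and satisfies (U). There is a map $\Gamma:\mathcal P\to D$ such that:

- **(G1)** $\Gamma(1_X,1_Y)=V(X,Y)$ whenever the right side is defined.
- **(G2)** $\Gamma$ is continuous under bounded convergence in $\mathcal P$.
- **(G3)** For each $t$, the set $C_t=\Gamma^{-1}(t)\cup\{0\}$ is a convex cone.
- **(G4)** For all weights $f_1,\dots,f_r$ there are disjoint events $A_1,\dots,A_r$ with the following property. Whenever $I,J$ are disjoint and $(f_I,f_J)\in\mathcal P$, the event $A_I\cup A_J$ is non-null and $V(A_I,A_J)=\Gamma(f_I,f_J)$.

One can read $\Gamma(f1_E,f1_{W\setminus E})$ as the plausibility of $E$ after a noisy signal with likelihood $f$. Property G4 is a non-additive analogue of the purification theorem of Dvoretzky, Wald and Wolfowitz [6].

The proof constructs a substitute for a sequence of fair coin tosses. Let $G=(\mathbb Z/2)^{\mathbb N}$, and let $G_k$ be the subgroup supported on the first $k$ coordinates. The group $G$ acts by coordinatewise sign changes on the compact metrizable product of spheres
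$$\mathbb X_m=\prod_{j\ge1}S^{m2^{j-1}}.$$

**Lemma 3.2 (Equalization).** For every $k$ and every continuous $\Phi:\mathbb X_m\to\mathbb R^m$, there is an $x$ such that $\Phi(\gamma x)=\Phi(x)$ for all $\gamma\in G_k$.

This is a standard kind of Borsuk–Ulam theorem for products of spheres [7, 16]. Appendix A gives the proof.

We turn points of spheres into events as Hobby and Rice do [10]. For $y\in S^N$, cut $[0,1]$ into consecutive intervals of lengths $y_0^2,\dots,y_N^2$. Let $c_y(w)=1$ if $\xi(w)$ is interior to an interval with $y_i<0$, and let $c_y(w)=0$ otherwise. By R2, for almost every $w$ we have $c_{-y}(w)=1-c_y(w)$, and $c_{y'}(w)=c_y(w)$ for all $y'$ close enough to $y$.

For $x\in\mathbb X_m$, put
$$u^k_x=\sum_{j\le k}2^{-j}c_{x_j},\qquad u_x=\sum_{j\ge1}2^{-j}c_{x_j}.$$
Outside a null event that depends only on $x$, two facts hold. As $\gamma$ runs through $G_k$, the number $u^k_{\gamma x}(w)$ takes each value in $2^{-k}\mathbb Z\cap[0,1)$ once. Also, $\gamma\mapsto u_{\gamma x}(w)$ is a continuous map of $G$ onto $[0,1]$ that is at most two-to-one.

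A **list** is a tuple $(f_1,\dots,f_r)$ of weights with sum at most $1$. A list and a measurable $u:W\to[0,1]$ determine disjoint events
$$A_i(u)=\{f_1+\dots+f_{i-1}\le u<f_1+\dots+f_i\}.$$
A weight is **$k$-dyadic** if its values lie in $2^{-k}\mathbb Z$, and **dyadic** if this holds for some $k$. For a $k$-dyadic list,
$$\sum_{\gamma\in G_k}1_{A_i(u^k_{\gamma x})}=2^kf_i\quad\text{a.e.}\tag{1}$$

Let $\delta(X,Y)=\varphi(X\cup Y)\cdot(1,V(X,Y))\in\mathbb R^{n+1}$, with $\delta(X,Y)=0$ if $X\cup Y$ is null. Since $D$ is bounded, $\delta$ is continuous on all disjoint pairs. The **profile** of a list at $u$ is the vector of the values $\delta(A_I(u),A_J(u))$ over all disjoint $I,J$. The profile at $u^k_x$ is continuous in $x$.

Say that $x$ **balances** a $k$-dyadic list at level $k$ if its profile at $u^k_{\gamma x}$ is the same for all $\gamma\in G_k$. By Lemma 3.2, any two $k$-dyadic lists of length at most $r$ are balanced by a common $x\in\mathbb X_m$, where $m=2(n+1)3^r$. It is important that $m$ does not depend on $k$.

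*Proof of Theorem 3.1.* **Step 1: dyadic pairs.** Call a pair a *$t$-mixture* if it is a finite, non-empty sum $\sum_ia_i(1_{X_i},1_{Y_i})$, where the $a_i$ are positive dyadic rationals and $V(X_i,Y_i)=t$. We claim that every dyadic $(f,g)\in\mathcal P$ is a $t$-mixture for exactly one $t$.

For existence, scale by a power of $2$ so that $(f,g)$ is a $k$-dyadic list, and let $x$ balance it. By (1), $(f,g)$ is the average of the indicators of the pairs $(A_1(u^k_{\gamma x}),A_2(u^k_{\gamma x}))$. One of these pairs has non-null union. They all have the same $\delta$, so they all have non-null union and the same value under $V$.

For uniqueness, suppose that the pair is both an $s$-mixture and a $t$-mixture. After repeating terms and scaling, we have
$$(f,g)=2^{-k}\sum_{i\le r}(1_{X_i},1_{Y_i})=2^{-k}\sum_{i\le r'}(1_{X'_i},1_{Y'_i}),$$
where $r,r'\le2^k$, $V(X_i,Y_i)=s$ and $V(X'_i,Y'_i)=t$. Let $x$ balance both the list
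$$2^{-k}(1_{X_1},\dots,1_{X_r},1_{Y_1},\dots,1_{Y_r})$$
and its primed counterpart.

Fix $i\le r$. By (1), as $\gamma$ varies the events $A_i(u^k_{\gamma x})$ partition $X_i$ and the events $A_{r+i}(u^k_{\gamma x})$ partition $Y_i$, up to null events. These $2^k$ pairs have a common value, which is $s$ by (U). Now take $u=u^k_x$ and apply (U) to the union over $i$. This gives
$$V(\{u<f\},\{f\le u<f+g\})=s.$$
The primed list gives the value $t$ for the same two events. So $s=t$.

Let $\Gamma_0(f,g)$ be this unique value. Then $\Gamma_0$ extends $V$ and is invariant under positive dyadic scaling. By (1), if $x$ balances a list at level $k$ and $(f_I,f_J)\in\mathcal P$, then
$$\Gamma_0(f_I,f_J)=V(A_I(u^k_x),A_J(u^k_x)).\tag{2}$$

**Step 2: limits.** Let $(f_1,\dots,f_r)$ be any list. Take two sequences of dyadic lists that converge to it a.e., and write $(f^k_1,\dots,f^k_r)$ for the $k$th term of either one. We claim that there are disjoint events $A_i$ and a subsequence along which, for both sequences,
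$$\Gamma_0(f^k_I,f^k_J)\to V(A_I,A_J)\tag{3}$$
whenever $I,J$ are disjoint and $(f_I,f_J)\in\mathcal P$.

Choose $\ell_k\ge k$ so that both $k$th lists are $\ell_k$-dyadic, and let $x^k\in\mathbb X_m$ balance both at level $\ell_k$. Pass to a subsequence with $x^k\to x$.

Call $\gamma\in G$ *good* if $u_{\gamma x}$ differs a.e. from each partial sum $0,f_1,f_1+f_2,\dots$. Outside a fixed null event, each state gives an equality for only finitely many $\gamma$. By Lemma 2.5(1), all but countably many $\gamma$ are good.

Let $\gamma$ be good, and let $\gamma^k\in G_{\ell_k}$ be its truncation. Then $\gamma^kx^k\to\gamma x$, and so $u^{\ell_k}_{\gamma^kx^k}\to u_{\gamma x}$ a.e. Since $\gamma$ is good, the events determined by the $k$th list and $u^{\ell_k}_{\gamma^kx^k}$ converge to the events $A_i(u_{\gamma x})$ of the limit list. By balance, the profile of the $k$th list at $u^{\ell_k}_{x^k}$ therefore converges to the profile of the limit list at $u_{\gamma x}$. In particular, the latter profile is the same for all good $\gamma$.

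Choose a countable dense set of good $\gamma$. The corresponding events $A_{I\cup J}(u_{\gamma x})$ cover $\{f_I+f_J>0\}$ up to a null event. So, if $(f_I,f_J)\in\mathcal P$, one of them is non-null. Since the profiles agree, all of them are. Now (3) follows from (2), with $A_i=A_i(u_{\gamma x})$ for any one good $\gamma$.

**Step 3: the extension.** Suppose that dyadic pairs $(f^k,g^k)$ converge boundedly to $(f,g)\in\mathcal P$. They lie in $\mathcal P$ for large $k$, and we may scale them to be lists. By Step 2, the bounded sequence $\Gamma_0(f^k,g^k)$ cannot have two subsequences with different limits. Step 2 also shows that its limit lies in $D$ and is independent of the approximating sequence. Call this limit $\Gamma(f,g)$.

G1 is immediate, and G4 is (3) after scaling by a power of $2$. For G2, let $p_k\to p$ boundedly in $\mathcal P$. Choose dyadic pairs $q_k$ uniformly within $1/k$ of $p_k$, with $|\Gamma_0(q_k)-\Gamma(p_k)|<1/k$. Then $q_k\to p$ boundedly, so $\Gamma(p_k)\to\Gamma(p)$.

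By G2, $\Gamma$ is invariant under all positive scalings. If $\Gamma(f,g)=\Gamma(f',g')=t$, apply G4 to $f,g,f',g'$ and then apply (U). This gives $\Gamma(f+f',g+g')=t$, which proves G3. ∎

## 4 Converses to the Agreement Theorem

**Definition 4.1 (Priors and Bets).** A **prior** is a countably additive probability $\lambda$ on $\mathcal F$ that vanishes exactly on the null events. A **bet** is a pair $b=(b^1,b^0)$ of $\lambda$-integrable functions. Placed on an event $E$, it pays $b_E=b^11_E+b^01_{W\setminus E}$.

We regard pairs of functions on $W$ as functions on $\Omega=W\times\{1,0\}$. Let $H$ be the Banach space of bounded measurable functions on $\Omega$ modulo null events, with the essential supremum norm. In the next two lemmas, $Pl$ satisfies (U) and $\Gamma$ is given by Theorem 3.1.

**Lemma 4.2 (Finite Codimension).** For $p\in\mathcal P$, let
$$S=\{h\in H:\|h\|\le\tfrac12,\ \Gamma(p+hp)=\Gamma(p-hp)=\Gamma(p)\},\qquad N_p=\bigcup_{c>0}cS.$$
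Then $N_p$ is a subspace of codimension at most $n$. If $M$ is a complement of $N_p$, the projection $\pi:H\to M$ along $N_p$ is continuous under bounded convergence.

*Proof.* By G2 and G3, $S$ is convex, symmetric and closed under bounded convergence. So $N_p$ is a subspace.

In any subspace of dimension $n+1$, the Borsuk–Ulam theorem gives an $h$ of norm $1/2$ with $\Gamma(p+hp)=\Gamma(p-hp)$. By G3, this value is $\Gamma(p)$, so $h\in S$. Hence $\dim M\le n$.

Let $B$ be the closed unit ball of $M$. The set $S+B$ is closed, convex, symmetric and absorbing. By Baire's theorem it contains a ball about $0$. It follows that $\pi$ is bounded and that $S$ contains a ball of $N_p$. Thus $N_p$ is closed under bounded convergence.

Finally, let $h_k\to0$ boundedly, and let $z$ be a limit point of the bounded sequence $\pi h_k$. Along a subsequence, $h_k-\pi h_k\in N_p$ converges boundedly to $-z$. So $z\in N_p\cap M=\{0\}$. ∎

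**Lemma 4.3 (Existence of a Prior).** There is a prior.

*Proof.* Let $A$ be non-null. The path $a\mapsto\Gamma(a1_A,(1-a)1_A)$ runs continuously from $\bot$ to $\top$, and $\bot\ne\top$ by R1. So it fails to be locally constant at some $a\in(0,1)$. Put
$$p=(a1_A,(1-a)1_A),\qquad h=(1_A/a,\,-1_A/(1-a)).$$
By G3, $h\notin N_p$. By Lemma 4.2, $X\mapsto\pi(h1_X)$ is then a nonzero, countably additive vector measure. The total variation of a nonzero coordinate is a finite measure $\mu\ne0$ that is concentrated on $A$ and vanishes on null events.

Remove from $A$ a maximal disjoint family of non-null subsets of $\mu$-measure zero. This family is countable by Lemma 2.5(1). What remains is a non-null event on whose subsets $\mu$ vanishes exactly when they are null.

So every non-null event contains a non-null event carrying such a measure. A maximal disjoint family of these events is countable and covers $W$ up to a null event. A suitably weighted sum of their measures is a prior. ∎

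We can now state the main theorem.

**Theorem 4.4 (Converse Agreement Theorem).** Suppose that $Pl$ is regular of dimension $n$. The following are equivalent.

1. $Pl$ has the Aumann property.
2. There are a prior $\lambda$ and sets of bets $\mathcal B_t$, for $t\in D$, such that for all $E\in\mathcal F$ and $A\in\mathcal F'$,
$$Pl(E\mid A)=t\iff \mathbb E_\lambda[b_E\mid A]\ge0\ \text{ for all }b\in\mathcal B_t.$$

Moreover, the sets can be chosen so that at most $n$ independent constraints ever bind. That is, if $Pl(E\mid A)=t$, then the payoffs $b_E1_A$ of the bets $b\in\mathcal B_t$ with $\mathbb E_\lambda[b_E\mid A]=0$ span a space of dimension at most $n$.

*Proof.* Assume 2, and let $Z\subseteq[E,r]$ be non-empty and self-evident. For each $i$, the set $Z$ is a countable union of cells of $\Pi_i$. Every bet in $\mathcal B_{r_i}$, placed on $E$, has nonnegative integral on each of these cells, and hence on $Z$. So $r_i=Pl(E\mid Z)$ for all $i$.

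Assume 1. Lemma 2.5 gives (U), so we have $\Gamma$ and a prior $\lambda$. The space $H$ is the dual of the space of bets under the pairing
$$\langle b,(f,g)\rangle=\int(b^1f+b^0g)\,d\lambda.$$
An $L^1$-convergent sequence has an a.e. convergent subsequence. By G2 and G3, the intersection of $C_t$ with any closed ball of $H$ is therefore convex and $L^1$-closed. So it is weakly closed in $L^1$, and hence weak\* closed in $H$. By the Krein–Šmulian theorem, $C_t$ is weak\* closed.

Let $\mathcal B_t$ be the set of bets that are nonnegative on $C_t$. The bipolar theorem gives
$$C_t=\{q\in H:\langle b,q\rangle\ge0\text{ for all }b\in\mathcal B_t\}.\tag{4}$$
Applying (4) to $p=(1_{E\cap A},1_{A\setminus E})$ proves 2.

For the last claim, suppose that $p\in C_t$, $b\in\mathcal B_t$ and $\langle b,p\rangle=0$. For $h\in N_p$ and small $\varepsilon>0$ we have $\langle b,p\pm\varepsilon hp\rangle\ge0$, so $\langle bp,h\rangle=0$. Thus $bp$ lies in the annihilator of $N_p$, which has dimension at most $n$. The payoff $b_E1_A$ is the sum of the two coordinates of $bp$. ∎

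Samet [18] showed that Bayesian agreement does not require partitions. We next determine which regular measures share this stronger property.

**Definition 4.5 (Samet Property).** A **finite S4 model** gives each of finitely many agents a map $\Pi_i:W\to\mathcal F'$ that takes finitely many values, each on a measurable set. We require that $w\in\Pi_i(w)$, and that $w'\in\Pi_i(w)$ implies $\Pi_i(w')\subseteq\Pi_i(w)$. $Pl$ has the **Samet property** if the implication in Definition 2.4 holds in all such models.

**Theorem 4.6 (Converse without Negative Introspection).** Suppose that $Pl$ is regular of dimension $n$. Then $Pl$ has the Samet property if and only if there are a prior $\lambda$ and sets $\mathcal B_t$ of at most $n$ bets each, such that for all $t\in D$, $E\in\mathcal F$ and $A\in\mathcal F'$,
$$Pl(E\mid A)=t\iff\mathbb E_\lambda[b_E\mid A]=0\ \text{ for all }b\in\mathcal B_t.$$

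*Proof.* Assume the representation. Let $Z\subseteq[E,r]$ be non-empty and self-evident, and let $b\in\mathcal B_{r_i}$. Group the states into classes according to the value of $\Pi_i$. Then $Z$ is a union of classes, and $\Pi_i(w)$ consists of the class of $w$ and of classes with strictly smaller information sets. By induction on inclusion, $b_E$ has integral zero on every class in $Z$. So $Pl(E\mid Z)=r_i$ for all $i$.

Conversely, assume the Samet property. Then (U) holds, so we have $\Gamma$ and a prior $\lambda$.

**Step 1: subtraction.** We first prove a form of preservation under difference [17]. For $p,q\in\mathcal P$,
$$\Gamma(p)=\Gamma(p+q)=t\implies\Gamma(q)=t.\tag{5}$$
Apply G4 to the coordinates of $p$ and of $k$ copies of $q$. This gives an event $E$ and disjoint non-null events $B_0,\dots,B_k$, with union $Z$, such that
$$Pl(E\mid B_0)=Pl(E\mid B_0\cup B_j)=t,\qquad Pl(E\mid Z)=\Gamma(p+kq).$$
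On $B_j$, give agent 1 the information set $B_0\cup B_j$ and agent 2 the set $Z$. Elsewhere give both agents $W\setminus Z$, or absorb this event into $B_0$ if it is null. Agreement gives $\Gamma(p/k+q)=t$. Letting $k\to\infty$ proves (5).

**Step 2: linear equations.** If $C_t=\{0\}$, use the single bet $(1,1)$. Otherwise, by G2 and G3, $C_t$ is closed under norm-convergent sums. So it contains a $p$ whose support $T\subseteq\Omega$ contains the support of every member of $C_t$, up to null events.

Call $q\in H$ *dominated* if $|q|\le cp$ for some $c$. For such $q$, put $L(q)=\pi(q/p)$, where $\pi:H\to M$ comes from Lemma 4.2 and $0/0=0$. For dominated $q\in\mathcal P$,
$$q\in C_t\iff L(q)=0.\tag{6}$$
Indeed, if $q\in C_t$, then G3 and (5) give $p\pm\varepsilon q\in C_t$ for small $\varepsilon$. If $L(q)=0$, then $p+\varepsilon q\in C_t$ for small $\varepsilon$, and (5) gives $q\in C_t$.

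Constants and functions that vanish on $T$ lie in $N_p$. So, for $z\in M$, the pair
$$\sigma(z)=(1+\|z\|+z)p\in\mathcal P$$
satisfies $L(\sigma(z))=z$.

Let $q_k=\min(1,kp)$ and $z_k=L(q_k)$. Suppose that $\|z_k\|\to\infty$ along a subsequence. We may assume that $z_k/\|z_k\|\to z\ne0$. By (6), the pairs $q_k/\|z_k\|+\sigma(-z_k/\|z_k\|)$ lie in $C_t$. So does their limit $\sigma(-z)$, which contradicts (6).

Hence a subsequence of $z_k$ converges to some $z$. The pairs $q_k+\sigma(-z_k)$ lie in $C_t$, and therefore so does $1_T+\sigma(-z)$. Replace $p$ by this pair, and redefine $M$, $\pi$ and $L$ accordingly.

Now every $q\in H$ supported on $T$ is dominated, and $L$ is continuous under bounded convergence. By the Radon–Nikodym theorem, the coordinates of $L$ are given by $\dim M$ bets. If $\dim M<n$, add the bet $1_{\Omega\setminus T}$. Then (6) gives the representation.

**Step 3: the case $\dim M=n$.** It suffices to show that $\Omega\setminus T$ is null. Let $h\in M$ have norm $1/2$. By (6), $\Gamma(p+hp)\ne t$. It follows that
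$$\Gamma(p+hp)-\Gamma(p-shp)\ne0\qquad(0\le s\le1),$$
because $p$ lies on the segment between the two arguments, so a common value would be $t$.

At $s=1$ this map of the sphere into $\mathbb R^n\setminus\{0\}$ is odd, so it has odd degree by Borsuk's theorem. By homotopy, $h\mapsto\Gamma(p+hp)-t$ has odd degree. By G2 and compactness, so does $h\mapsto\Gamma(p+hp+\varepsilon1_\Omega)-t$ for small $\varepsilon>0$. This last map therefore has a zero in the ball of radius $1/2$ in $M$. So $C_t$ contains a pair with full support. ∎

**Example 4.7.** The bets vary with $t$, and $Pl(E\mid A)$ need not be a function of a single number $\lambda(E\mid A)$. Let $\mu\le\nu$ be equivalent, nonzero, atomless finite measures. The lower posterior of the associated density ratio class (see [24]) is
$$Pl(E\mid A)=\frac{\mu(E\cap A)}{\mu(E\cap A)+\nu(A\setminus E)}.$$
It is in general not additive. It has the Samet property, with the single bet $((1-t)\,d\mu/d\lambda,\,-t\,d\nu/d\lambda)$ for the value $t$.

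## 5 A Converse to the MSN-Theorem

The MSN-Theorem refers to differences of plausibility values. We therefore take the addition $\oplus$ of [15] to be vector addition.

**Definition 5.1 (Vector-Additive Measures and the MSN Property).** Order $\mathbb R^n$ by a closed convex cone $K$ with $K\cap(-K)=\{0\}$. Let $\bot=0$, let $\top$ be an interior point of $K$, and let $D=\{a:0\le a\le\top\}$. We call $Pl$ **vector-additive** if $Pl(X\cup Y\mid A)=Pl(X\mid A)+Pl(Y\mid A)$ for all disjoint $X,Y$.

In a model, let $B^d(X)=\{w:Pl(X\mid\Pi_i(w))\ge d\text{ for all }i\}$. Let $CB^d(X)$ be the union of the events $Z$ with $Z\subseteq B^d(Z)\cap B^d(X)$. $Pl$ has the **MSN property** if, in every model and for every nonzero $d\in D$,
$$CB^d([E,r])\ne\emptyset\implies r_i-r_j\le\top-d\quad\text{for all }i,j.$$

Pacuit and Yang state this bound only when the difference exists in $D$, that is, when $r_i\ge r_j$. We cover both forms. We also use their averaging axiom:

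- **(A4)** If $a,b\in D$ and $a\le Pl(E\mid A)\le b$ for every $A$ in a non-empty disjoint family of non-null events, then the same bounds hold given the union of the family.

An **evaluation** is a linear functional $\omega$ with $\omega\ge0$ on $K$ and $\omega(\top)=1$. The evaluations form a compact convex set. Its extreme points span the dual space, and $a\ge0$ if and only if $\omega(a)\ge0$ for every extreme $\omega$. For $D=[0,1]^n$ the extreme evaluations are the coordinates. We use the norm $\|a\|=\min\{c:-c\top\le a\le c\top\}$.

The next lemma is a form of a classical property of extreme points; see [1].

**Lemma 5.2.** Let $\omega$ be an extreme evaluation.

1. $\inf\{\omega(e):e\ge a,\ e\ge b\}=\max(\omega(a),\omega(b))$.
2. For each $\varepsilon>0$ and all sufficiently small $\eta>0$, the following holds. If $0\le a,b\le\eta\top$, there is an $e$ with $a,b\le e\le\top/2$ and $\omega(e)\le\max(\omega(a),\omega(b))+\varepsilon\eta$.

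*Proof.* 1. The constraints are strictly feasible. By conic duality, the infimum equals the maximum of $\alpha(a)+\beta(b)$ over positive functionals with $\alpha+\beta=\omega$. Since $\omega$ is extreme, such $\alpha$ and $\beta$ are multiples of $\omega$.

2. Given $(a,b)\in D^2$, choose $e$ within $\varepsilon/3$ of the infimum. Then $e+(\varepsilon/3)\top$ is an upper bound within $\varepsilon$ of the infimum for all nearby pairs. By compactness, finitely many such vectors serve all of $D^2$. Multiply them by $\eta$. ∎

**Theorem 5.3 (Converse MSN-Theorem).** Suppose that $Pl$ is regular of dimension $n$ and vector-additive. The following are equivalent.

1. $Pl$ has the MSN property.
2. $Pl$ has the Aumann property, and the MSN bound holds whenever $r_i\ge r_j$.
3. $Pl$ satisfies A4.
4. For each extreme evaluation $\omega$ there is a prior $\lambda_\omega$ such that $\omega(Pl(E\mid A))=\lambda_\omega(E\mid A)$ for all $E\in\mathcal F$ and $A\in\mathcal F'$.

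In this case the distinct priors are $\lambda_1,\dots,\lambda_k$ for some $k\le n$, and
$$Pl(E\mid A)=\sum_{j\le k}\lambda_j(E\mid A)\,e_j,$$
where $a\mapsto\sum_ja_je_j$ is an order embedding of $[0,1]^k$ in $D$.

*Proof.* Taking $d=\top$ shows that 1 implies 2. Averaging shows that 4 implies 3.

That 4 implies 1 is the classical argument [12, 14]. Let $Z\ne\emptyset$ witness $CB^d([E,r])\neq\emptyset$, and let $A_i$ be the union of the cells of $\Pi_i$ that meet $Z$. Since $d\ne0$, each of these cells meets $[E,r]$. Hence $\lambda_\omega(E\mid A_i)=\omega(r_i)$ and $\lambda_\omega(Z\mid A_i)\ge\omega(d)$. Both $\lambda_\omega(\cdot\mid A_i)$ and $\lambda_\omega(\cdot\mid A_j)$ dominate the measure
$$\lambda_\omega(\cdot\cap Z)/\max(\lambda_\omega(A_i),\lambda_\omega(A_j)),$$
whose mass is at least $\omega(d)$. So $\omega(r_i-r_j)\le1-\omega(d)$ for every extreme $\omega$.

It remains to derive 4 from 2 and from 3. Each of these implies (U), so we have $\Gamma$.

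Call a weight *positive* if it is bounded away from $0$. For positive $v$ and $0\le f\le v$, put $Q_v(f)=\Gamma(f,v-f)$. Applying G4 to $f,f',v-f-f'$ shows that $Q_v$ is additive. By G2, it extends to a positive linear map on the bounded measurable functions. By G4 and G3,
$$Q_v(v)=\top,\qquad Q_{cv}=Q_v/c\quad(c>0).$$

**Claim.** For positive weights $v_0,h$ and extreme $\omega$, the functionals $\omega Q_{v_0}$ and $\omega Q_{v_0+h}$ are proportional.

*Proof of the Claim from 3.* Suppose that $\omega Q_{v_0}(\psi)=0$, and let $e$ be an upper bound of $0$ and $Q_{v_0}(\psi)$. For small $\kappa>0$, the pairs
$$(v_0/2+\kappa\psi,\ v_0/2-\kappa\psi)\quad\text{and}\quad(h/2,\ h/2)$$
have values at most $\top/2+\kappa e\in D$. By G4 and A4, so does their sum. Thus $Q_{v_0+h}(\psi)\le e$, and Lemma 5.2(1) gives $\omega Q_{v_0+h}(\psi)\le0$. The same holds for $-\psi$. So the kernel of $\omega Q_{v_0}$ lies in that of $\omega Q_{v_0+h}$.

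*Proof of the Claim from 2.* Scale so that $v_0,h\ge1$, and choose a constant $\Lambda\ge v_0+h$. For $0\le s<s+\eta\le1$, put
$$v=v_0+sh,\qquad v'=v+\eta h,\qquad a=Q_{v'}(\eta h),\qquad\alpha=\omega(a).$$
Then $(\eta/\Lambda)\top\le a\le\eta\Lambda\top$, and $1-\alpha=\omega Q_{v'}(v)\ge1/\Lambda$.

Let $0\le f\le v$. Apply G4 to the four weights
$$f,\qquad v-f,\qquad\eta h,\qquad\alpha v/(1-\alpha).$$
Put $Z=A_1\cup A_2$ and $E=A_1\cup A_3$. Agent 1 learns whether $Z\cup A_3$ occurs, and agent 2 learns whether $Z\cup A_4$ occurs. On $Z$, their posteriors of $E$ are
$$r_1=Q_{v'}(f)+a,\qquad r_2=(1-\alpha)Q_v(f),$$
and their posteriors of $Z$ are $\top-a$ and $\top-\alpha\top$.

Fix $\varepsilon>0$. For all small $\eta$, uniformly in $s$, Lemma 5.2(2) gives an $e\le\top/2$ above both $a$ and $\alpha\top$, with $\omega(e)\le\alpha+\varepsilon\eta$. The posteriors of $E$ are common $(\top-e)$-belief on $Z$. Hence
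$$r_1\ge r_2\implies\omega(r_1-r_2)\le\alpha+\varepsilon\eta.\tag{7}$$

For $|\psi|\le1$, let $\Delta=Q_{v'}(\psi)-(1-\alpha)Q_v(\psi)$. Take $f=v/2+\kappa\psi$, where $\kappa=\pm\eta/(2\eta+\Lambda\|\Delta\|)$. Then $0\le f\le v$, and since $\|\kappa\Delta\|\le\eta/\Lambda$,
$$r_1-r_2=\tfrac12(a+\alpha\top)+\kappa\Delta\ge0.$$
Using both signs in (7) gives
$$|\omega(\Delta)|\le\varepsilon(2\eta+\Lambda\|\Delta\|).\tag{8}$$

The vector $\Theta=Q_{v'}(\psi)-Q_v(\psi)$ does not depend on $\omega$, and $\|\Delta-\Theta\|\le\eta\Lambda$. So (8) gives $|\omega(\Theta)|\le\varepsilon\Lambda\|\Theta\|+O(\eta)$. Apply this to $n$ linearly independent extreme evaluations, with one sufficiently small $\varepsilon$. It follows that $\|\Theta\|=O(\eta)$.

Since $\varepsilon$ was arbitrary, (8) now gives $\omega(\Delta)=o(\eta)$ for each extreme $\omega$, uniformly in $s$ and $\psi$. Consider the ratio
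$$F(s)=\frac{\omega Q_{v_0+sh}(\psi)}{\omega Q_{v_0+sh}(1)}.$$
Its denominator is at least $1/\Lambda$. Passing from $s$ to $s+\eta$ multiplies numerator and denominator by $1-\alpha$, up to errors $o(\eta)$. So $F(s+\eta)-F(s)=o(\eta)$ uniformly, and $F$ is constant. This proves the Claim.

Put $\lambda_\omega=\omega Q_1$. By G2, this is integration against a countably additive probability that vanishes on null events. For positive $v$, the Claim shows that both $\omega Q_v$ and $\lambda_\omega$ are proportional to $\omega Q_{v+1}$. Hence
$$\omega Q_v(f)=\lambda_\omega(f)/\lambda_\omega(v).$$
Take $f=1_{E\cap A}$ and $v=1_A+\varepsilon$, and let $\varepsilon\to0$. The case $E=A$ shows that $\lambda_\omega(A)>0$ for non-null $A$. The general case then gives 4.

Finally, suppose that $\omega_1,\dots,\omega_k$ have distinct priors. Choose a weight $h$ for which the numbers $x_j=\lambda_{\omega_j}(h)$ are distinct. For $c>0$,
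$$\omega_jQ_{1+ch}(1)=1/(1+cx_j).$$
These functions of $c$ are linearly independent. So the $\omega_j$ are linearly independent, and $k\le n$.

Now let $\lambda_1,\dots,\lambda_k$ be all the priors that occur. By the same independence, linear combinations of the vectors $Q_{1+ch}(1)$ give vectors $e_j$ such that $\omega(e_j)=1$ if $\lambda_\omega=\lambda_j$, and $\omega(e_j)=0$ otherwise. Since the extreme evaluations determine the order, the last assertion follows. ∎

**Remark 5.4.** The coordinatewise product on the copy of $[0,1]^k$ satisfies the axioms M1–M3 of [15]. So a regular, vector-additive measure satisfying A4 always has a multiplication. The three-state example in the appendix of [15] shows that this fails on finite spaces.

**Example 5.5.** Exact agreement does not imply the MSN property, even for regular, vector-additive measures. Let $W=[0,1]$ with the Lebesgue null events. Order $\mathbb C$ by the cone $\{\operatorname{Re}z\ge|\operatorname{Im}z|\}$, let $\top=1$, and put
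$$m(X)=\int_Xe^{i\pi w/4}\,dw,\qquad Pl(E\mid A)=\frac{m(E\cap A)}{m(A)}.$$
For non-null $X$, the number $m(X)$ is nonzero with argument in $[0,\pi/4]$. So $Pl$ is regular and vector-additive. The condition $m(E\cap A)=t\,m(A)$ consists of two real linear equations, so $Pl$ has both the Aumann and the Samet property.

However, the extreme evaluation $\omega=\operatorname{Re}+\operatorname{Im}$ satisfies
$$\omega(zz')-\omega(z)\omega(z')=-2\operatorname{Im}z\operatorname{Im}z'.$$
So $\omega\circ Pl$ violates the chain rule for $[0,\frac14]\subseteq[0,\frac12]\subseteq W$. By Theorem 5.3, the MSN property fails.

## 6 Conclusion and Applications

For regular plausibility measures, Aumann's theorem is equivalent to a description by Bayesian inequalities, and Samet's theorem to a description by Bayesian equations. With vector additivity, the MSN-Theorem is equivalent to Bayesian conditioning of finitely many priors. We close with two applications.

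**Abstract decisions.** Let $\theta$ be a continuous, union-consistent, $\mathbb R^n$-valued decision function on the non-null events of an atomless probability space $(W,\mathcal F,\lambda)$. Put
$$Pl(E\mid A)=(\rho,\ \rho(1-\rho)\theta(A)),\qquad\rho=\lambda(E\mid A),\tag{9}$$
where one value is strictly below another when its first coordinate is smaller. This measure is regular and satisfies (U). Choose $E$ with $\rho=1/2$ and add the pairs for $E$ and its complement. This gives $\Gamma(1_A,1_A)=(1/2,\theta(A)/4)$.

Equation (4) holds for any prior. So, for each decision $t$, there is a set of integrable random variables such that $\theta(A)=t$ exactly when all of them have nonnegative $\lambda$-expectation given $A$. For these decision functions, the theorem of Cave and Bacharach is an instance of the law of total expectation.

**Disagreement that further reports cannot repair.** Let $\lambda$ be an atomless probability and $0<\varepsilon<1$. When $\lambda(E\mid A)=1/2$, the lower posterior for the $\varepsilon$-contamination of $\lambda$ is
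$$\frac{(1-\varepsilon)\lambda(A)/2}{(1-\varepsilon)\lambda(A)+\varepsilon}.$$
One might try to secure agreement by having the agents report more than this number. Suppose that $Pl$ is any regular measure with the null events of $\lambda$ and with the Aumann property. Then $(Pl,\lambda(\cdot\mid\cdot))$ is regular and satisfies (U).

Apply G4 to two copies of $(1_X,1_{W\setminus X})$, where $\lambda(X)=1/2$. This gives an event $E$ and conditions $A\subseteq A'$, with $\lambda(A)<\lambda(A')$, under which $E$ has the same plausibility and has probability $1/2$. The two lower posteriors differ. So the lower posterior is not a function of $Pl$, however large its finite dimension.

Our results do not cover finite state spaces or discontinuous models, such as typical ranking functions and lexicographic probabilities. Theorem 5.3 also leaves open the case of an abstract addition $\oplus$.

## References

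1. E. M. Alfsen. *Compact Convex Sets and Boundary Integrals*. Springer, 1971.
2. R. J. Aumann. Agreeing to disagree. *Annals of Statistics* 4, 1976.
3. M. Bacharach. Some extensions of a claim of Aumann in an axiomatic model of knowledge. *Journal of Economic Theory* 37, 1985.
4. E. D. Bolker. Functions resembling quotients of measures. *Transactions of the AMS* 124, 1966.
5. J. Cave. Learning to agree. *Economics Letters* 12, 1983.
6. A. Dvoretzky, A. Wald and J. Wolfowitz. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* 1, 1951.
7. E. Fadell and S. Husseini. An ideal-valued cohomological index theory with applications to Borsuk–Ulam and Bourgin–Yang theorems. *Ergodic Theory and Dynamical Systems* 8, 1988.
8. R. Frongillo and I. A. Kash. Elicitation complexity of statistical properties. arXiv:1506.07212.
9. J. Y. Halpern. Conditional plausibility measures and Bayesian networks. *Journal of Artificial Intelligence Research* 14, 2001.
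10. C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proceedings of the AMS* 16, 1965.
11. A. Mackenzie. Subjective inference. arXiv:2511.00173, 2025.
12. D. Monderer and D. Samet. Approximating common knowledge with common beliefs. *Games and Economic Behavior* 1, 1989.
13. S. Morris. Trade with heterogeneous prior beliefs and asymmetric information. *Econometrica* 62, 1994.
14. Z. Neeman. Approximating agreeing to disagree results with common $p$-beliefs. *Games and Economic Behavior* 12, 1996.
15. E. Pacuit and L. Yang. Common $p$-belief with plausibility measures: extended abstract. *Proceedings of TARK*, 2025.
16. E. A. Ramos. Equipartition of mass distributions by hyperplanes. *Discrete & Computational Geometry* 15, 1996.
17. A. Rubinstein and A. Wolinsky. On the logic of "agreeing to disagree" type results. *Journal of Economic Theory* 51, 1990.
18. D. Samet. Ignoring ignorance and agreeing to disagree. *Journal of Economic Theory* 52, 1990.
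19. D. Samet. The impossibility of agreeing to disagree: an extension of the sure-thing principle. *Games and Economic Behavior* 132, 2022.
20. B. C. Schipper. Aumann meets Spohn in the tropics: agreement and speculation with ranking functions. arXiv:2612.31864, 2026.
21. I. Steinwart, C. Pasin, R. Williamson and S. Zhang. Elicitation and identification of properties. *Proceedings of COLT*, 2014.
22. C. Villegas. On qualitative probability $\sigma$-algebras. *Annals of Mathematical Statistics* 35, 1964.
23. E. Yang and A. Brandenburger. Conditional probability spaces and the structure of agreement. arXiv:2605.30017, 2026.
24. J. Zhang, H. Liu and T. Seidenfeld. Agreeing to disagree and dilation. *International Journal of Approximate Reasoning* 101, 2018.

## Appendix A: Proof of the Equalization Lemma

Fix the coordinates of $x$ after the $k$th, and put $N_j=m2^{j-1}$. For non-empty $J\subseteq\{1,\dots,k\}$, define
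$$\chi_J(\gamma)=(-1)^{\sum_{j\in J}\gamma_j},\qquad\Phi_J(x)=\sum_{\gamma\in G_k}\chi_J(\gamma)\Phi(\gamma x).$$
Then $\Phi_J(\gamma x)=\chi_J(\gamma)\Phi_J(x)$. So the $\Phi_J$ together form a section of the vector bundle
$$\bigoplus_J\Big(\bigotimes_{j\in J}\tau_j\Big)^{\oplus m}\quad\text{over}\quad\prod_{j\le k}\mathbb{RP}^{N_j},$$
where $\tau_j$ is the tautological line bundle of the $j$th factor. Its top Stiefel–Whitney class is
$$\prod_J\Big(\sum_{j\in J}a_j\Big)^m\in\mathbb F_2[a_1,\dots,a_k]\big/\big(a_1^{N_1+1},\dots,a_k^{N_k+1}\big).$$

Exactly $2^{j-1}$ sets $J$ have largest element $j$. In the lexicographic order with $a_k>\dots>a_1$, the leading monomial of the product is therefore $\prod_ja_j^{N_j}$. This monomial survives in the quotient, so the class is nonzero and the section has a zero $x$. All nontrivial Fourier coefficients of $\gamma\mapsto\Phi(\gamma x)$ then vanish, so this function is constant on $G_k$. ∎

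## Appendix B: Finite Dimension, Atomlessness and Continuity Are Needed

**Example B.1.** Let $\lambda$ be Lebesgue measure on $W=[0,1]$, and let $A_1,A_2,A_3$ be the complements of the three thirds of $W$. Define $Pl$ by (9), with
$$\theta(A)=\Big(\min_i\lambda(A\,\triangle\,A_i)\Big)1_A\in L^2(\lambda).$$
Then CP1–CP4 and R1–R3 hold, but the values lie in an infinite-dimensional space.

Any two of the $A_i$ overlap, so $\theta$ takes different values on disjoint non-null events. A posterior shared by two cells of a partition must therefore be $\bot$ or $\top$, and these values pass to countable unions. So $Pl$ has the Aumann property.

Let $E$ consist of the left half of each third. Then $Pl(E\mid A_i)=(1/2,0)$ for all $i$, while $Pl(E\mid W)\ne(1/2,0)$. But $1_{A_1}+1_{A_2}+1_{A_3}=2$, so any bet on $E$ that is acceptable given each $A_i$ is acceptable given $W$. Hence the representation in Theorem 4.4 fails.

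The same construction on six equally likely states has values in $\mathbb R^7$ and violates only R2. Relabeling the values of the original construction by an injection into $\mathbb R$ gives a measure that violates only R3. Both have the Aumann property, and neither has the representation.
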